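# Calibration from a Cold Start: Tight Regret Bounds for Calibrated Recommendations with Sponsored Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for calibrated recommendation with sponsored items take the user's target distribution as input. For a new user, it must be learned. We determine the cost of learning it when each click reveals which of $m$ classes the user wanted. For lists of $k$ out of $n$ items and calibration weight $\lambda$, the minimax regret over $T$ sessions is

$$\Theta\left(\lambda m\sqrt{\frac{T}{\ln(2+m/(k\ln n))}}\right).$$

The lower bound holds for all positive position weights, provided at most half of the list is sponsored, $n\ge4k^2$, and $m$ and $T$ are large enough. For randomized recommendations the rate has $n$ in place of $k\ln n$, provided $n/k$, $m$ and $T$ are large enough. Under these latter conditions, settling for any constant approximation factor still leaves regret $\Omega(\lambda m\sqrt{T/\ln m})$. The lower bounds allow unlimited computation, and the matching algorithm is not polynomial-time in general.

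## Introduction

A calibrated recommender system gives each of a user's interests its due share of the list. A reader who occasionally picks up poetry, for example, should occasionally be offered poetry. Yuan et al. (2025) studied this goal on platforms that must also display sponsored items. They gave a $1/(2+\epsilon)$-approximation for a single list, and an arbitrarily small additive error for a lottery over lists.

Both results need the target distribution. Yuan et al. observe that it may be unavailable for new users, and they propose learning it from interactions as future work. The difficulty is that their objective values an interest by the *square root* of its probability, while clicks reveal it only in proportion to its probability. Many rare interests can therefore determine the best list long before any one of them can be measured. This leads to the question: *"How much of the known guarantees can survive when the target must be learned?"*

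We answer it in a model where a click reveals the class that prompted it. Our contributions are as follows.

1. We prove a regret lower bound of order $\lambda m\sqrt{T/\ln(2+m/(k\ln n))}$ for lists. It needs at most $k/2$ sponsored items, $n\ge4k^2$, and large enough $m$ and $T$. Even with one slot and four items, regret grows almost linearly in $m$. Maximizing clicks in that setting is a four-armed bandit problem, with regret $O(\sqrt T)$.

2. We match this bound within an absolute constant, with no restriction on running time. The logarithm in the denominator is therefore real. In this range, neither the position weights nor the number of sponsored items affects the rate.

3. For large enough $n/k$, $m$ and $T$, we show that the optimal regret for lotteries has order $\lambda m\sqrt{T/\ln(2+m/n)}$. When $n=m$ and $k$ is fixed, lotteries are thus harder to learn than lists by a factor of order $\sqrt{\ln m}$. Under the same conditions, retaining any constant fraction of either optimum costs an additive $\Omega(\lambda m\sqrt{T/\ln m})$.

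## Related Works

Two lines of research bear on our results.

**Calibrated Recommendation.** Steck (2018) introduced the calibration problem. Kleinberg, Ryu, and Tardos (2023) gave approximation algorithms under decaying attention, and Yuan et al. (2025) added sponsored items and randomized solutions. All three treat the target as known. Feijer et al. (2025) apply contextual bandits to calibration empirically. Yue and Guestrin (2011) learn diverse lists from noisy observations of marginal utilities, which clicks do not supply here. We know of no earlier regret bound for the objective studied below.

**Estimating and Optimizing Functionals.** Tran-Thanh and Yu (2014) and Weinberger and Yemini (2022) study bandits whose rewards are functionals of a distribution, such as its entropy. In offline estimation, polynomial approximation and moment matching often yield tight logarithmic savings (Valiant and Valiant 2011; Jiao et al. 2015; Wu and Yang 2016). The closest result is due to Han, Jiao, and Weissman (2016): estimating one Hellinger distance to constant accuracy takes order $m/\ln m$ samples. Our learner controls its own data and must compare exponentially many lists, and the number of lists determines how much of the saving remains.

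We borrow three techniques. Our hard distributions follow the moment-matching method, with nodes chosen to separate values by an arbitrary constant *ratio*. Our estimator integrates the smoothed Good–Toulmin estimators of Orlitsky, Suresh, and Wu (2016). Our exploration rule adapts the epoch schemes of Agarwal et al. (2014) and Simchi-Levi and Xu (2022).

## Preliminaries and Problem Statement

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A subscript indicates dependence on a parameter. Table 1 lists the main notation.

| Notation | Description |
|---|---|
| $n,\ m,\ k$ | Numbers of items, classes and positions |
| $\eta$ | Number of sponsored items |
| $q_i,\ s_i$ | Class distribution and score of item $i$ |
| $w_j$ | Weight of position $j$ |
| $W$ | $w_1+\dots+w_{k-\eta}$ |
| $p$ | Unknown target distribution |
| $T$ | Number of sessions |

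Table 1: Notation.

### Preliminary: Lists and Lotteries

We use the model of Yuan et al. (2025). A *catalog* specifies the distributions $q_i$, the scores $s_i\ge0$ and the sponsored items. Throughout, $n\ge\max\{k,2\}$, $\eta<k$ and $\lambda\in(0,1]$. The weights satisfy $w_1\ge\dots\ge w_k>0$ and sum to one.

Let $\Pi$ be the set of lists of $k$ distinct items that contain every sponsored item. A list $\pi$ has class distribution $q(\pi)=\sum_jw_jq_{\pi_j}$ and score $s(\pi)=\sum_js_{\pi_j}$. For a *lottery* $x$, meaning a distribution on $\Pi$, let $q(x)$ and $s(x)$ be the corresponding expectations. The utility of a list or lottery $a$ is

$$z(a)=(1-\lambda)s(a)+\lambda h(a),\qquad h(a)=\sum_g\sqrt{p(g)\,q(a)(g)}.$$

The two offline problems are:

> **P.0** Maximize $z(\pi)$ over $\pi\in\Pi$.
>
> **P.A** Maximize $z(x)$ over lotteries $x$.

### Problem Formulation

The platform knows everything except $p$. In session $t$ it chooses a lottery $x_t$, possibly at random, and displays a list $\pi^t\sim x_t$. The user draws a class $g\sim p$, looks at a position $j\sim w$, and clicks with probability $q_{\pi^t_j}(g)$. A click reveals $g$.

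Thus class $g$ is reported with probability $p(g)q(\pi^t)(g)$, and otherwise there is no click. Revealing the clicked position would add nothing, since its law given $g$ does not involve $p$.

**Example:** Some information about the class is necessary. Let $k=1$, and let two items be uniform on classes $\{1,2\}$ and $\{3,4\}$. Under either target $(\frac14,\frac14,\frac12,0)$ or $(\frac12,0,\frac14,\frac14)$, both items are clicked with probability $\frac14$. Yet their values of $h$ are $1/\sqrt2$ and $1/2$, in opposite orders under the two targets. Unlabeled clicks therefore force linear regret.

For $\alpha\in(0,1]$, define

$$\mathrm{Reg}^0_\alpha=\alpha T\max_\pi z(\pi)-\mathbb E\sum_{t=1}^Tz(\pi^t),\qquad \mathrm{Reg}^A_\alpha=\alpha T\max_xz(x)-\mathbb E\sum_{t=1}^Tz(x_t).$$

We omit $\alpha$ when it equals one. Our rates are expressed through

$$\Psi(L)=\lambda m\sqrt{T/\ln(2+m/L)}.$$

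## Lower Bound for Lists

**Theorem 1** *Suppose $\eta\le k/2$, $n\ge4k^2$ and $m\ge C$. For every choice of weights there are a catalog and a number $T_0$ such that, for all $T\ge T_0$, every policy has $\mathrm{Reg}^0\ge c\,\Psi(k\ln n)$ on some target.*

The number $T_0$ may depend on the catalog and the weights, but $c$ does not. We first build blocks of classes whose value is hidden from the learner. We then build a catalog in which each list makes many separate choices between blocks. The target will be random, and it suffices to bound the average regret.

### Phase 1: Hiding the Value of a Block

For $\mu\in\mathbb R^d_{\ge0}$, let $v(\mu)=\sum_g\sqrt{\mu_g}$. The following lemma is proved in the appendix.

**Lemma 1** *For each $\rho\in(0,1)$ there is an integer $d_\rho\ge2$ with the following property. For every $d\ge d_\rho$ there are a number $A\ge c_\rho d/\sqrt{\ln d}$ and two distributions on $[0,\ln d]^d$, called rich and poor, such that:*

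1. *A rich $\mu$ has $A\le v(\mu)\le2A$, and a poor $\mu$ has $v(\mu)\le\rho A$.*
2. *If we draw $\mu$ and then independent counts $X_g\sim\mathrm{Poi}(\mu_g)$, the two resulting laws of $X$ have total variation distance at most $\rho$.*

Our instances contain disjoint *blocks* of $d$ classes. Each block $B$ has a *budget* $\beta_B>0$ and, independently of the other blocks, a rich or poor vector $\mu$. We write $v_B=v(\mu)$ and set

$$p(g)=\frac{\mu_g}{T\beta_B}\qquad(g\in B).\tag{1}$$

A *null class* has target probability zero. Sponsored items, and any items added to bring the total to $n$, lie entirely in it. A *slack class* belongs to no item and takes the remaining target probability. All other classes have fixed probabilities, and all scores are zero.

Call $B$ *fresh* in session $t$ if $\sum_{t'<t}q(\pi^{t'})(g)\le T\beta_B$ for every $g\in B$. The next lemma shows that an adaptive learner cannot recognize a fresh block.

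**Lemma 2** *Fix the vectors of all blocks except $B$. Suppose that the slack class always has probability at least $1/4$, and that the probability of a click in $B$ in one session never exceeds $y$, where $y\sqrt T\le c\rho$. Let $F\in[0,1]$ be a function of $x_t$, $\pi^t$ and the history before session $t$, which vanishes unless $B$ is fresh in session $t$. Then*

$$\big|\mathbb E[F\mid B\text{ rich}]-\mathbb E[F\mid B\text{ poor}]\big|\le2\rho.$$

*Proof:* We simulate the interaction from the counts $X$ of Lemma 1, without knowing $\mu$. For each $g\in B$, place $X_g$ uniform points in $[0,T\beta_B]$. Given $\mu$, these form independent Poisson processes with rates $p(g)$.

When $\pi$ is displayed, read the next piece, of length $q(\pi)(g)$, from each process. Stop if some piece does not fit. If a piece contains a point, report the first class for which this happens. Otherwise report each $g\notin B$ with probability $p(g)q(\pi)(g)$, and no click with the remaining probability.

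Fix $\mu$ and the history. Let $y_g=p(g)q(\pi)(g)$, and let $y_B$ and $y'$ be the sums of $y_g$ inside and outside $B$. The simulated probability of reporting any class $g$ lies between $(1-y)y_g$ and $y_g$. The simulated probability of no click is $e^{-y_B}(1-y')$, which is within $y$ of the true value $1-y_B-y'\ge1/4$.

All likelihood ratios are therefore within $4y$ of one, so each session contributes at most $16y^2$ to the KL divergence. Stop the true interaction by the same rule. By the chain rule and Pinsker's inequality, the two stopped transcripts are within total variation $\sqrt{8T}\,y\le\rho/2$.

The stopped transcript determines $F$. By Lemma 1, the simulated transcripts in the rich and poor cases are within $\rho$ of each other. The triangle inequality completes the proof. □

### Phase 2: Conversion to a Catalog

Fix $\rho=1/16$ and let

$$\ell^*=\left\lfloor\log_2\frac n{2k}\right\rfloor,\qquad N=\min\left\{(k-\eta)\ell^*,\left\lfloor\frac m{8d_\rho}\right\rfloor\right\},$$

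$$b=\min\{k-\eta,N\},\qquad \ell=\lfloor N/b\rfloor,\qquad d=\lfloor m/(8N)\rfloor,\qquad f=k-\eta-b.$$

The hypotheses of Theorem 1 give $\ell^*\ge\frac14\log_2n$ and $N\ge1$. Hence $1\le\ell\le\ell^*$ and $N/2\le b\ell\le N$, and

$$\frac m{32}\le b\ell d\le\frac m8,\qquad d_\rho\le d\le\max\left\{\frac m{k\ln n},\,2d_\rho\right\}.\tag{2}$$

Introduce *anchor classes* $0,1,\dots,b$ and the following organic items.

- There are $f$ *fillers*. Each has mass $1/2$ on anchor $0$ and mass $1/2$ on the null class.
- There are $b$ *groups*. Group $i$ owns $\ell$ pairs of blocks and has one item for each of the $2^\ell$ ways to select a block from every pair. That item has mass $1/2$ on anchor $i$, and mass $1/(2\ell d)$ on each class of its selected blocks.

Including sponsors, this uses at most $k+k2^{\ell^*}\le n$ items and $2b\ell d+b+3\le m$ classes. Unused classes get probability zero. On the anchors, set

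$$p(0)=\tfrac12(w_1+\dots+w_f),\qquad p(i)=\tfrac12w_{f+i}\quad(1\le i\le b).$$

A block of group $i$ has budget $w_{f+i}/(\ell d)$ and is rich with probability $1/2$.

Call a list *regular* if $q(\pi)$ agrees with $p$ on all anchors. For the rest of this section, $O(\cdot)$ refers to $T\to\infty$ with the catalog and weights fixed.

**Lemma 3** *A regular list selects one block from each pair, every such selection is made by some regular list, and*

$$h(\pi)=\frac W2+\frac1{\sqrt{2T}}\sum_{B\text{ selected}}v_B.\tag{3}$$

*There is $\zeta>0$, independent of $T$, such that every irregular list has $h(\pi)\le W/2-\zeta$ for large $T$.*

*Proof:* The anchors have total mass $W/2$ under $p$. They have mass at most $W/2$ under $q(\pi)$, because sponsors occupy $\eta$ positions. By the inequality of arithmetic and geometric means, their contribution to $h$ is at most $W/2$, with equality exactly for regular lists. There are finitely many lists, and the blocks contribute $O(T^{-1/2})$. This proves the last claim.

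A regular list gives the fillers total weight $w_1+\dots+w_f$, so it contains all $f$ of them. Only $b$ organic positions remain, and every group needs one. Group $i$ therefore supplies exactly one item, at a position of weight $w_{f+i}$. Conversely, any choice of one item per group can be placed this way. For a class in a selected block, (1) gives $p(g)q(\pi)(g)=\mu_g/(2T)$, which yields (3). □

### Regret Analysis

*Proof of Theorem 1:* We may assume that the average regret is at most $\lambda m\sqrt T$, since otherwise we are done. By Lemma 3, the expected number of irregular sessions is then $O(\sqrt T)$.

Regular sessions use at most half of the allowance $T\beta_B$ of any block. So $B$ can cease to be fresh only after more than $T\beta_B/2$ irregular sessions. By Markov's inequality, for large $T$ all blocks stay fresh with probability at least $15/16$. The blocks have total target mass $O(1/T)$, so Lemma 2 also applies.

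We now argue pair by pair, as in Assouad's method. Fix a session $t$ and a pair $(B,B')$. Let $E_B$ be the event that $B$ is fresh and $\pi^t$ is a regular list selecting $B$, and define $E_{B'}$ likewise. These events are disjoint. Using Lemma 2 to compare each term with the case where both blocks are poor, we get

$$\Pr[E_B\mid B\text{ rich},B'\text{ poor}]+\Pr[E_{B'}\mid B\text{ poor},B'\text{ rich}]\le1+4\rho.$$

Say the pair is *missed* if exactly one of its blocks is rich and $\pi^t$ is not a regular list selecting that block. This has probability at least

$$\frac12-\frac{1+4\rho}4-\frac1{16}=\frac18.$$

By (3), a regular list loses at least $(1-\rho)A/\sqrt{2T}\ge A/(2\sqrt T)$ in $h$ for each missed pair. For large $T$ the same is true of an irregular list, which loses at least $\zeta$. Summing over pairs and sessions, the average regret is at least

$$\frac{\lambda b\ell A\sqrt T}{16}\ge c\,\lambda\,b\ell d\sqrt{\frac T{\ln d}}.$$

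By (2), this is at least $c\,\Psi(k\ln n)$. □

## A Matching Algorithm

The algorithm estimates $\sqrt{p(g)}$ from click counts. The next lemma, proved in the appendix, lets it reduce bias at the price of larger fluctuations.

**Lemma 4** *For each $K\ge1$ there is a function $\phi_K$ on the nonnegative integers such that, for every $\mu\ge0$ and $X\sim\mathrm{Poi}(\mu)$,*

$$|\mathbb E\phi_K(X)-\sqrt\mu|\le\frac1{2\sqrt K},$$

*and $\phi_K(X)-\mathbb E\phi_K(X)$ has sub-Gaussian norm at most $Ce^K$.*

We treat both problems together. For **P.0**, an *action* is a list and $L=k\ln n$. For **P.A**, an action is a lottery and $L=n$. We ignore classes that belong to no item. For a distribution $\nu$ over actions, write $q(\nu)=\mathbb E_{a\sim\nu}q(a)$. Set

$$K=1+\tfrac14\ln(1+m/L),\qquad\gamma_r=\lambda/\sqrt{2^rK}.$$

**Algorithm 1: Learning a Calibrated Recommendation**

Initialize $\hat z_0(a)=(1-\lambda)s(a)$. For epochs $r=1,\dots,\lceil\log_2T\rceil$, stopping after session $T$:

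1. Choose $\nu_r$ to maximize $\mathbb E_{a\sim\nu}\hat z_{r-1}(a)+\gamma_r\sum_g\ln q(\nu)(g)$.
2. Play independent actions from $\nu_r$ for $\mathrm{Poi}(2^r)$ sessions. In the last epoch, play until session $T$ instead.
3. Let $X_g$ count this epoch's clicks in class $g$. Obtain $\hat z_r$ from $z$ by replacing $\sqrt{p(g)}$ with $\phi_K(X_g)/\sqrt{2^rq(\nu_r)(g)}$.

The maximum in Step 1 exists by compactness, and it has $q(\nu_r)(g)>0$ for every $g$.

### Performance Analysis

**Theorem 2** *For every catalog, every target and every $T\ge2$, the two versions of Algorithm 1 satisfy $\mathrm{Reg}^0\le C\,\Psi(k\ln n)$ and $\mathrm{Reg}^A\le C\,\Psi(n)$, respectively.*

For the analysis, let each epoch before the last run in full, even past session $T$. This can only increase regret. For these epochs, define

$$V_r(a)=\sum_g\frac{q(a)(g)}{q(\nu_r)(g)},\qquad Z_r=\sup_a\frac{|\hat z_r(a)-z(a)|}{\sqrt{V_r(a)}}.$$

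We use the same definition of $V_r$ in the last epoch.

**Lemma 5** $\mathbb EZ_r^2\le Cm\gamma_r^2$.

*Proof:* Condition on earlier epochs. The counts $X_g$ are independent Poisson variables with means $\mu_g=2^rp(g)q(\nu_r)(g)$. Define the unit vector $u(a)$ by

$$u(a)_g=\sqrt{\frac{q(a)(g)}{q(\nu_r)(g)V_r(a)}}.$$

Then

$$\frac{\hat z_r(a)-z(a)}{\sqrt{V_r(a)}}=\lambda2^{-r/2}\sum_gu(a)_g\big(\phi_K(X_g)-\sqrt{\mu_g}\big).$$

By Lemma 4 and Cauchy–Schwarz, bias contributes at most $\sqrt{m/(4K)}$ to the sum.

Let $\xi_g=\phi_K(X_g)-\mathbb E\phi_K(X_g)$. These variables are independent and centered, with sub-Gaussian norm at most $Ce^K$. Let $\mathcal N(\epsilon)$ be the Euclidean covering number of the set of vectors $u(a)$. The tail form of Dudley's inequality (Vershynin 2018, Theorem 8.1.6) gives

$$\mathbb E\sup_a\langle u(a),\xi\rangle^2\le Ce^{2K}\Big(1+\int_0^1\sqrt{\ln\mathcal N(\epsilon)}\,d\epsilon\Big)^2.$$

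We always have $\mathcal N(\epsilon)\le(3/\epsilon)^m$. For lists we also have $\mathcal N(\epsilon)\le n^k$.

For lotteries, let $\tilde q_i$ be the probability vector proportional to $q_i/q(\nu_r)$. Since $q(x)$ is a mixture of the $q_i$, there is a unit vector $\tau\in\mathbb R^n$ with $u(x)_g=(\sum_i\tau_i^2\tilde q_i(g))^{1/2}$. Replacing $\tau$ by $\tau'$ changes this coordinate by at most $(\sum_i(\tau_i-\tau_i')^2\tilde q_i(g))^{1/2}$. Squaring and summing over $g$ shows that $\tau\mapsto u$ is 1-Lipschitz. Hence $\mathcal N(\epsilon)\le(3/\epsilon)^n$.

In both cases,

$$\mathbb EZ_r^2\le C\lambda^22^{-r}\big(m/K+e^{2K}\min\{L,m\}\big).$$

Since $e^{2K}=e^2\sqrt{1+m/L}$, the second term in parentheses is at most $Cm/K$. □

*Proof of Theorem 2:* Let $\Delta(a)=\max z-z(a)$ and $\hat\Delta_r(a)=\max\hat z_r-\hat z_r(a)$. First-order optimality of $\nu_r$ in the direction of an action $a$ gives

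$$\mathbb E_{\nu_r}\hat\Delta_{r-1}+\gamma_rV_r(a)\le\hat\Delta_{r-1}(a)+\gamma_rm.\tag{4}$$

Let $\varepsilon_r\ge0$ be the least number such that $|\hat z_r-z|\le\Delta/2+\varepsilon_r$ on all actions. Then $|\max\hat z_r-\max z|\le\varepsilon_r$, so

$$\tfrac12\Delta-2\varepsilon_r\le\hat\Delta_r\le\tfrac32\Delta+2\varepsilon_r.\tag{5}$$

By (4) and (5),

$$|\hat z_r-z|\le Z_r\sqrt{V_r}\le\frac{\gamma_rV_r}4+\frac{Z_r^2}{\gamma_r}\le\frac38\Delta+\frac{\varepsilon_{r-1}}2+\frac{\gamma_rm}4+\frac{Z_r^2}{\gamma_r}.$$

Lemma 5 now gives $\mathbb E\varepsilon_r\le\frac12\mathbb E\varepsilon_{r-1}+Cm\gamma_r$. We have $\varepsilon_0\le\lambda\le Cm\gamma_0$ and $\gamma_{r-1}=\sqrt2\gamma_r$, so induction yields $\mathbb E\varepsilon_r\le Cm\gamma_r$.

Apply (4) to a maximizer of $\hat z_{r-1}$, and then use (5). This gives $\mathbb E_{\nu_r}\Delta\le2\gamma_rm+4\varepsilon_{r-1}$. Given the past, epoch $r$ has expected length at most $2^r$. The regret is therefore at most

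$$C\sum_r2^rm\gamma_r\le C\lambda m\sqrt{T/K}\le C\,\Psi(L).\qquad\square$$

**Remark** For **P.A**, one may take $K=1$ and use $\sqrt{X_g}$ in Step 3. Lemma 5 still holds because $\mathbb E(\sqrt{X_g}-\sqrt{\mu_g})^2\le1$, so the regret is $O(\lambda m\sqrt T)$. Now $\hat z_r$ is concave, and Step 1 reduces to a concave program over fractional assignments of items to positions.

## Extension: Randomized and Approximate Recommendation

The anchors in Theorem 1 supply nearly all of the utility, so that construction says nothing about approximation. Our second construction has no anchors. Taking $\alpha=1$ in it also shows that Theorem 2 is tight for lotteries.

**Theorem 3** *Let $\alpha\in(0,1]$, and suppose $n\ge C_\alpha k$, $m\ge C_\alpha$ and $T\ge C_\alpha m^2(\ln m)^2/W$. For all weights and all $\eta<k$:*

1. *There is a catalog on which every policy has $\mathrm{Reg}^A_\alpha\ge c_\alpha\Psi(n)$ for some target.*
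2. *There is a catalog on which every policy has $\mathrm{Reg}^0_\alpha\ge c_\alpha\lambda m\sqrt{T/\ln m}$ for some target.*

*Proof:* Let $D=\lceil1600/\alpha^2\rceil$ and $\rho=1/D$. For part 1, let $J=\lfloor\min\{n/(2D),\,m/(2Dd_\rho)\}\rfloor$. For part 2, let $J=1$.

**The instance.** Create $b=DJ$ blocks of size $d=\lfloor m/(2b)\rfloor\ge d_\rho$, so that $m/4\le bd\le m/2$. Each block is rich with probability $\rho$, and has $\lceil k/J\rceil$ items that are uniform on it. Including sponsors, this uses at most $k+Dk+DJ\le n$ items.

Put $\bar e=D^2W/b$ and give each block the budget $\bar e/d$. By (1), the blocks have total target mass at most $m^2\ln m/(TW)$. The click probability of a block is at most $m\ln m/T$. The assumption on $T$ therefore lets us apply Lemma 2.

Let $e_B(x)$ be the expected weight that $x$ gives to the items of block $B$. Then

$$\sum_Be_B(x)\le W,\qquad h(x)=\frac1{\sqrt{T\bar e}}\sum_Bv_B\sqrt{e_B(x)}.$$

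Write $\Gamma=A\sqrt{bW/(T\bar e)}=\rho Ab/\sqrt T$.

**The optimum.** Divide the blocks into $J$ teams of size $D$. Choose one block from each team, rich if possible. Each chosen block is rich with probability $1-(1-\rho)^D\ge1/2$.

Assign the first $k-\eta$ positions to the chosen blocks cyclically, starting at a uniformly random team, and put the sponsors last. Each chosen block receives expected weight $W/J$. Hence

$$\mathbb E\max_xh(x)\ge\frac J2A\sqrt{\frac W{JT\bar e}}=\frac{\sqrt\rho}2\,\Gamma.\tag{6}$$

When $J=1$, this lottery is a single list.

**The policy.** Fix a session $t$ and write $e_B=e_B(x_t)$. Call $B$ *heavy* if it is not fresh or if $e_B>\bar e$. Each condition holds for at most $W/\bar e=\rho^2b$ blocks. By Cauchy–Schwarz,

$$\sum_B\sqrt{e_B}\le\sqrt{bW},\qquad\sum_{B\text{ heavy}}\sqrt{e_B}\le\sqrt2\,\rho\sqrt{bW}.$$

Let $F_B=0$ if $B$ is heavy, and $F_B=\sqrt{e_B}$ otherwise. Lemma 2, applied to $F_B/\sqrt{\bar e}$, gives $\mathbb E[F_B\mid B\text{ rich}]\le\mathbb EF_B+2\rho\sqrt{\bar e}$. Therefore

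$$\mathbb E\sum_{B\text{ rich}}F_B\le\rho\big(\sqrt{bW}+2\rho b\sqrt{\bar e}\big)=3\rho\sqrt{bW}.$$

Poor blocks have value at most $\rho A$, and rich blocks have value at most $2A$. Adding the poor blocks, the heavy rich blocks and the remaining rich blocks, we obtain

$$\mathbb Eh(x_t)\le(1+2\sqrt2+6)\rho\Gamma\le10\rho\Gamma.\tag{7}$$

By concavity, the same bound holds for $\mathbb Eh(\pi^t)$.

Our choice of $D$ ensures $\alpha\sqrt\rho/2\ge20\rho$. By (6) and (7), the average $\alpha$-regret in either part is at least

$$10\rho\lambda T\Gamma=10\rho^2\lambda Ab\sqrt T\ge c_\alpha\lambda m\sqrt{T/\ln d}.$$

Finally, $d\le\max\{2m/n,2d_\rho\}$ in part 1, and $d\le m$ in part 2. □

## Conclusion

We have determined, within constant factors and in the parameter ranges stated above, the cost of learning a calibration target from class-labeled clicks. A loss nearly linear in the number of classes is unavoidable, even for a constant-factor guarantee. Three questions remain:

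1. Our hard items can span many classes. What is the optimal rate when each item has only a few?
2. Can a polynomial-time policy retain a constant approximation factor for **P.0** with additive loss $O(\Psi(k\ln n))$?
3. How large must $T$ be for the rate in Theorem 1 to take effect?

## Appendix

### Proof of Lemma 1

**Matching moments.** Let $K=\lceil2\log_2d\rceil$ and $\delta=\rho/40$. Let $Q$ be the shifted Chebyshev polynomial of degree $K$, defined by $Q(\sin^2\vartheta)=\cos(2K\vartheta)$. Its zeros are $y_j=\sin^2\frac{(2j-1)\pi}{4K}$ for $1\le j\le K$, and they satisfy

$$\sqrt{y_j}\ge\frac{2j-1}{2K},\qquad|Q'(y_j)|\ge\frac K{\sqrt{y_j}}.$$

Put $y_0=\sin^2(\delta/K)\le y_1/2$ and $\omega(y)=y(y-y_0)Q(y)$. Let $\sigma$ be the signed measure with mass $y_0/\omega'(y)$ at each of the $K+2$ zeros $y$ of $\omega$. It is a multiple of a divided difference of order $K+1$, so it annihilates polynomials of degree at most $K$. Its masses satisfy

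$$\sigma(0)=-1,\qquad\sigma(y_0)=\frac1{\cos2\delta}\ge1,\qquad|\sigma(y_j)|\le\frac{2y_0}{Ky_j^{3/2}}\quad(j\ge1).$$

Using $\sqrt{y_0}\le\delta/K$, we get

$$\sum_{j\ge1}|\sigma(y_j)|\le17\delta^2,\qquad\sum_{j\ge1}|\sigma(y_j)|\sqrt{y_j}\le\pi^2Ky_0\le\frac\rho4\sqrt{y_0}.$$

The positive and negative parts of $\sigma$ have the same total mass, which lies in $[1,1.02]$. Normalize them to probability measures and multiply the resulting random variables by $K/16$. Call these variables $U$ and $U'$, respectively. They take values in $[0,K/16]\subseteq[0,\ln d]$ and share their first $K$ moments. Moreover,

$$\kappa:=\mathbb E\sqrt U\ge\frac{\sqrt{Ky_0}}{4\cdot1.02}\ge\frac\rho{320\sqrt K},\qquad\mathbb E\sqrt{U'}\le\frac{\rho\kappa}4.$$

**Comparing the counts.** Expanding $e^{-\mu}\mu^i/i!$ in powers of $\mu$ gives

$$\sum_i\big|\Pr[\mathrm{Poi}(U)=i]-\Pr[\mathrm{Poi}(U')=i]\big|\le\sum_{l>K}\frac{2^l}{l!}\big|\mathbb EU^l-\mathbb EU'^{\,l}\big|\le\sum_{l>K}\Big(\frac{eK}{8l}\Big)^l\le2^{-K}.$$

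Let $\mu$ consist of $d$ independent copies of $U$, or of $U'$. The two laws of $X$ are then within total variation $d2^{-K}\le1/d$.

**Fixing the values.** In either case, $v(\mu)$ has variance at most $dK$. By Chebyshev's inequality, it lies within $\rho d\kappa/4$ of its mean, except with probability $O(K^2/(\rho^4d))$. Define the rich and poor distributions by conditioning on this event, and put $A=3d\kappa/4$. Property 1 follows. After conditioning, the total variation distance is at most $1/d+O(K^2/(\rho^4d))$, which is below $\rho$ for large $d$. □

### Proof of Lemma 4

Let $c_0=1/(2\sqrt\pi)$, so that $\sqrt\mu=c_0\int_0^\infty(1-e^{-\theta\mu})\theta^{-3/2}d\theta$. With $Y_\theta\sim\mathrm{Poi}(K/\theta)$, define

$$\psi_\theta(i)=\begin{cases}(1-\theta)^i&\theta\le2,\\(1-\theta)^i\Pr[Y_\theta\ge i]&\theta>2,\end{cases}\qquad\phi_K(i)=c_0\int_0^\infty\frac{1-\psi_\theta(i)}{\theta^{3/2}}\,d\theta.$$

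For fixed $\theta$, the smoothing and its analysis are those of Orlitsky, Suresh, and Wu (2016).

**Fluctuations.** For $\theta\le1$,

$$0\le e^{-\theta i}-(1-\theta)^i\le ie^{-\theta(i-1)}\theta^2/2\le\theta/2.$$

For $1<\theta\le2$ we have $|\psi_\theta(i)|\le1$. For $\theta>2$ we have $|\psi_\theta(i)|\le\mathbb E(\theta-1)^{Y_\theta}\le e^K$. Integrating gives $|\phi_K(i)-\sqrt i|\le2e^K$. These bounds also justify exchanging expectation and integral below.

The Poisson Chernoff bound, together with $i\ln(i/\mu)-i+\mu\ge(\sqrt i-\sqrt\mu)^2$, gives $\Pr[|\sqrt X-\sqrt\mu|\ge u]\le2e^{-u^2}$. Hence $\phi_K(X)-\sqrt\mu$ has sub-Gaussian norm at most $Ce^K$, and so does its centered version.

**Bias.** Since $\mathbb E(1-\theta)^X=e^{-\theta\mu}$, the range $\theta\le2$ contributes no bias. For $\theta>2$, put $y=(\theta-1)\mu$. Taylor's formula gives

$$e^{-\theta\mu}-\mathbb E\psi_\theta(X)=e^{-\mu}\,\mathbb E\sum_{i>Y_\theta}\frac{(-y)^i}{i!}=-e^{-\mu}\int_0^ye^{u-y}\,\mathbb E\frac{(-u)^{Y_\theta}}{Y_\theta!}\,du.$$

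The last expectation equals $e^{-K/\theta}J_0(2\sqrt{uK/\theta})$, where the Bessel function $J_0$ satisfies $|J_0|\le1$ on the real line. The whole expression is therefore at most $e^{-K/\theta}$ in absolute value, and

$$|\mathbb E\phi_K(X)-\sqrt\mu|\le c_0\int_0^\infty e^{-K/\theta}\theta^{-3/2}d\theta=\frac1{2\sqrt K}.\qquad\square$$
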